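\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\sech}{sech}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Jm}{J_{\max}}
\newcommand{\calT}{\mathcal{T}}

\title{The Safe Trust Region Is Exponentially Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust region policy optimization (TRPO) constrains the average KL-divergence between successive policies. Its theoretical support is a bound on the return that one update can lose. This bound vanishes with the radius $\delta$, which suggests that a small radius makes a whole run nearly monotonic. We show that the radius must be exponentially small in the number $n$ of policy parameters. We construct an MDP with $O(n)$ states and a log-linear policy class on which TRPO, with no estimation error, swings forever between nearly optimal return and nearly zero return. The same MDP serves for every radius from order $2^{-n/2}$ to order $n^{-2}$. Conversely, for fixed discount and smoothness, a radius of $n^{-O(n)}$ keeps every run nearly monotonic on every MDP and every analytic policy network with bounded weights. We also show that an average constraint can lose almost all return in $1/\delta$ iterations on problems where a maximum constraint needs order $\delta^{-3/2}$ or more.
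\end{abstract}

\section{Introduction}

Trust region methods were introduced to stop the sudden losses of performance that occur when policies are represented by function approximators. Their theory begins with lower bounds on policy improvement, in which an expected advantage is penalized by the largest divergence between the two policies at any state \citep{KL02,Pirotta13,Schulman15}. TRPO \citep{Schulman15} departs from these bounds in two ways: it averages the divergence over visited states, and it replaces the penalty by a constraint of fixed radius $\delta$. \citet{Achiam16} justified the average, and deduced that one TRPO update loses $O(\sqrt\delta)$ in any policy class. His bound underlies constrained policy optimization \citep{CPO}, and the choice between averages and maxima is again under discussion for language models \citep{Li25,Qi26}.

A guarantee for one update says little about a run. If the small losses cancel, TRPO merely hovers near a local optimum. If they can accumulate, it may lose everything it has learned. Earlier work does not decide between these possibilities. Convergence theorems for TRPO treat penalized variants in tabular or very expressive classes \citep{Neu17,Liu19,Shani20}. \citet{Vaswani22} proved monotonicity in arbitrary classes, again for a penalty. On the negative side, \citet{Wagner11} related the oscillations of greedy policy iteration to overshooting, and \citet{Lazic21} showed that noisy advantage estimates can keep TRPO from converging in a bandit. We know of no earlier result showing a large loss with exact advantages and arbitrarily small steps.

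In this work, we determine how small the radius must be for a whole run to be nearly monotonic. With $n$ policy parameters, the threshold lies between $n^{-O(n)}$ and $O(2^{-n/2})$. Above it, TRPO can start from a nearly optimal policy and descend to a nearly worthless one (Theorem~\ref{collapse}). This holds for the exact update and for the natural gradient step used to implement it. Below the threshold, no MDP of any size can cause such a loss (Theorem~\ref{safe}). We then treat decreasing radii (Theorem~\ref{schedule}) and show that averaging makes the fastest collapse faster (Theorem~\ref{maxkl}).

Several ingredients come from elsewhere. Encoding polynomials as the returns of aliased policies is known from games with imperfect recall \citep{Gimbert20}. Our long, flat valley is a version of Nesterov's Chebyshev--Rosenbrock function \citep{GO12}. \citet{Arora22} showed that normalized gradient steps oscillate across a valley and drift along it. In our construction, the dependence of the trust region on the old state distribution turns that drift into a steady rotation. The positive result uses the quantitative Sard theorem of \citet{Yomdin83}, which we prove with explicit constants by the method of \citet{DK05}.

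\section{Preliminaries}

We consider finite Markov decision processes $(S,A,R,P,\mu)$ with rewards in $[0,1]$ and discount $\gamma$, and write $H \doteq 1/(1-\gamma)$. A policy $\pi$ has return $J(\pi)=\E\sum_t\gamma^tR_t$, action-value function $Q^\pi$, advantage function $A^\pi$, and state distribution $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$. All of our policy classes give every action positive probability. Define
\[
L_\pi(\pi') \doteq H\E_{s\sim d^\pi,\,a\sim\pi'}[A^\pi(s,a)],
\qquad
\bar D(\pi,\pi') \doteq \E_{s\sim d^\pi}\big[D_{KL}(\pi\|\pi')[s]\big].
\]
By the policy gradient theorem, $L_\pi(\pi')$ is the derivative of $J((1-x)\pi+x\pi')$ at $x=0$.

A run of \emph{TRPO} in a class $\Pi_\theta$ is any sequence with
\begin{equation}\label{trpo}
\pi_{k+1}\in\arg\max_{\pi'\in\Pi_\theta}\big\{L_{\pi_k}(\pi') : \bar D(\pi_k,\pi')\le\delta\big\}.
\end{equation}
\emph{Natural TRPO} replaces the objective by its linear approximation in $\theta$ and the divergence by its quadratic approximation. The \emph{drawdown} of a run is $\sup_{j\le k}\,[J(\pi_j)-J(\pi_k)]$. It is zero exactly when the run is monotonic.

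We will use a one-step bound that follows from the log-likelihood bound on the return \citep{DH97,LeRoux16,Vaswani22}.

\begin{lemma}\label{onestep}
For policies with full support, $|J(\pi')-J(\pi)-L_\pi(\pi')|\le H^2\bar D(\pi,\pi')$. In particular, one TRPO update loses at most $H^2\delta$.
\end{lemma}

\begin{proof}
Let $x=\pi'(a|s)/\pi(a|s)$, and let $x_t$ be its value at time $t$. Since $y-1\ge\log y$,
\[
J(\pi')-J(\pi)=\E_\pi\sum_t\gamma^tR_t\Big(\prod_{j\le t}x_j-1\Big)
\ge\E_\pi\sum_t\gamma^tR_t\sum_{j\le t}\log x_j
=H\E_{d^\pi,\pi}[Q^\pi\log x].
\]
The quantity $x-1-\log x$ is nonnegative with mean $\bar D(\pi,\pi')$, and $Q^\pi\le H$. So the right side is at least $L_\pi(\pi')-H^2\bar D(\pi,\pi')$. Applying this to the rewards $1-R$ gives the other inequality. Finally, $\pi_k$ is feasible in \eqref{trpo}, so $L_{\pi_k}(\pi_{k+1})\ge0$.
\end{proof}

\section{Main Results}

The MDP on which TRPO collapses has three parts. A \emph{pacemaker} parameter sits near a sharp maximum and spends almost the whole divergence budget jumping back and forth across it. A chain of \emph{gears}, each turning twice as fast as the one before, forms a valley along which the return changes exponentially slowly. A few \emph{motor} states, whose actions have no consequences, tilt the trust region so that each jump of the pacemaker advances the fastest gear.

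We begin with a lemma that lets us prescribe both the return and the state distribution. The actions are $\pm1$. Each state either carries a label $o$ or is blank, and actions at blank states have no effect. A policy that depends only on the label is described by its mean actions $t_o\in[-1,1]$. Below, $p$ ranges over monomials in $t$ of degree $1$ to $6$, and $p\ni o$ means that $t_o$ divides $p$.

\begin{lemma}\label{realize}
Let $\gamma\in[\frac12,1)$, $\epsilon\in(0,\frac12)$, $\kappa\in(0,1]$ and $B\ge1$. Let
\[
F(t)=\sum_pf_p\,p(t),\qquad \nu_o(t)=\bar\nu_o+\sum_pg_{o,p}\,p(t),
\]
where $\bar\nu_o>0$, $\sum_o\bar\nu_o\le1$, and for every label $o$,
\begin{equation}\label{coef}
\sum_{p\ni o}|f_p|\le B\bar\nu_o,\qquad
\sum_p|g_{o,p}|+768\sum_{o'}\sum_{p\ni o}|g_{o',p}|\le\tfrac34\bar\nu_o .
\end{equation}
Then there is an MDP in which the policy $t$ gives label $o$ total mass $c_0\nu_o(t)$ under $d^\pi$, and has return $\Jm\Psi(F(t))$. Here $\Psi'>0$, $\Psi(x)\ge1-\epsilon$ for $x\ge-\kappa$, and $\Psi(x)\le\epsilon$ for $x\le-2\kappa$. No policy has return above $\Jm$.

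The numbers $c_0\in(0,1]$ and $\Jm=\gamma^{7q}H$ depend only on $\gamma$ and an integer $q=q(B,\kappa,\epsilon)=O(B^2\kappa^{-2}\log(1/\epsilon))$. There are $O(q^2)$ states for each label and each nonzero coefficient.
\end{lemma}

\begin{proof}
The process runs for $q$ independent rounds of seven steps, and each round produces a vote $\pm1$. The environment draws the type of a round as follows. Unspecified steps are blank and unspecified votes are fair.
\begin{enumerate}
\item With probability $|f_p|/(24B)$, it shows the labels of $p$, with multiplicity, from the first step on. The vote is the product of the actions at these labels and the sign of $f_p$.
\item With probability $2\gamma^{-6}|g_{o,p}|$, it shows the labels of $p$ in the same way. It shows $o$ at the seventh step if the product of those actions has the sign of $g_{o,p}$.
\item With probability $b_o$, it shows $o$ at the first step.
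\end{enumerate}
The remaining probability goes to a blank round.

Consider the expected discounted number of appearances of $o$ within a round. Seventh steps contribute $\sum_p(|g_{o,p}|+g_{o,p}\,p(t))$, and all other contributions are nonnegative constants. Since $12\gamma^{-6}\le768$, condition \eqref{coef} bounds the constant part from the first two types by $\bar\nu_o$. Choose $b_o\ge0$ to make it exactly $\bar\nu_o$. Each of the three types shows a label at its first step, so their probabilities sum to at most $\sum_o\bar\nu_o\le1$. This gives the claimed masses, with $c_0=(1-\gamma)\sum_{j<q}\gamma^{7j}$.

The votes are independent with mean $F(t)/(24B)\in[-\frac1{24},\frac1{24}]$. After the last round the process enters an absorbing blank state. That state pays $1$ at every step if the average vote exceeds $-\kappa/(16B)$, and there are no other rewards. So $\Psi$ is a binomial tail, and Hoeffding's inequality gives its two bounds. A state need only record the time, the vote total, the round type and the current product of actions.
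\end{proof}

We use log-linear policies $\pi_\theta(a|o)\propto\exp(a\ell_o)$ with logits $\ell_o=\varphi_o\cdot\theta$, so that $t_o=\tanh\ell_o$. Blank states have logit zero. Each parameter $\theta_x$ will be the logit of its own label $x$, and $F$ will depend only on those labels. Put $\iota=1$ for TRPO and $\iota=0$ for natural TRPO. Changing a logit from $\ell$ to $\ell+\Delta$ then costs
\[
k(\ell,\Delta)=\Delta^2\!\int_0^1(1-x)\sech^2(\ell+\iota x\Delta)\,dx,
\qquad\text{with}\quad
\partial_\Delta k=\Delta\!\int_0^1\sech^2(\ell+\iota x\Delta)\,dx .
\]
The surrogate $L_\pi(\pi')$ is a positive multiple of $\sum_x(t'_x-t_x)\,\partial F/\partial t_x$. If $\nabla F\neq0$, the objective has no critical point in $\theta'$. Hence every maximizer satisfies, for some $\eta>0$,
\begin{align}
\sum_o\nu_o\,k(\ell_o,\Delta\ell_o)&=\delta/c_0, \label{budget}\\
\eta\,\sech^2(\theta_x+\iota\Delta\theta_x)\,\frac{\partial F}{\partial t_x}&=\sum_o\nu_o\,\varphi_{o,x}\,\partial_\Delta k(\ell_o,\Delta\ell_o)\quad\text{for every }x. \label{kkt}
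\end{align}
Both $\nu_o$ and $\partial F/\partial t_x$ are evaluated at the old policy.

Next, we build the gears. In the rest of this section, $\rho$ is a sufficiently small absolute constant. In Lemmas~\ref{gears} and~\ref{step}, and in all error terms, the constants hidden by $O(\cdot)$ do not depend on $\rho$, $m$ or $\delta$. Let $w_j=(j+3)^{-2}$, so that $w_j\le w_{j-1}\le\frac{16}{9}w_j$. For $z_0,\dots,z_m\in\mathbb C$, define
\[
U\doteq\frac12\sum_{j=1}^mw_j|z_j-z_{j-1}^2|^2+\frac12\sum_{j=0}^mw_j(|z_j|^2-1)^2
+\rho^2w_0\Big(1-\frac{3-|z_0|^2}{2}\,\mathrm{Re}\,z_0\Big).
\]
We call the last term the load.

Write $z_j=e^{y_j}$ and $y_j=r_j+\ii\alpha_j$, where the angles $\alpha_j$ are not reduced modulo $2\pi$, and let $\beta_j=\alpha_j-2\alpha_{j-1}$. The tube $\calT(x)$ is the convex set of $y$ on which all $|r_j|$ and $|\beta_j|$ are at most $x$. Gradients, Hessians and norms refer to the coordinates $y$ and the inner product $\langle v,v'\rangle=\sum_jw_j\mathrm{Re}(\bar v_jv'_j)$. The vector $\xi_j=\ii2^{j-m}$ turns all the gears together, and $w_m\le\|\xi\|^2\le2w_m$.

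\begin{lemma}\label{gears}
There is a self-adjoint operator $M$, with $M\xi=0$ and spectrum in $[\frac14,13]$ on $\xi^\perp$, such that the following hold for $y\in\calT(\rho)$:
\begin{enumerate}
\item[(a)] $\|\nabla^2U-M\|=O(\rho)$;
\item[(b)] $|\langle\nabla U,\xi\rangle|\le\rho^22^{-m}$;
\item[(c)] if $|(\nabla U)_j|\le\rho^2$ for all $j$, then $y\in\calT(O(\rho^2))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|z_j-z_{j-1}^2|^2=e^{2r_j}+e^{4r_{j-1}}-2e^{r_j+2r_{j-1}}\cos\beta_j$. The load is $\rho^2w_0(1-\psi(r_0)\cos\alpha_0)$, where $\psi(r)=e^r(3-e^{2r})/2$ has its maximum $1$ at $r=0$. Let $M$ be the Hessian of the first two sums at zero:
\[
\langle y,My\rangle=\sum_{j\ge1}w_j|y_j-2y_{j-1}|^2+4\sum_{j\ge0}w_jr_j^2 .
\]
In the variables $x_j=\sqrt{w_j}\,\alpha_j$, its angular part is $\sum_j(x_j-c_jx_{j-1})^2$ with $c_j\in[\frac32,2]$. The transpose of $x\mapsto(x_j-c_jx_{j-1})_{j\ge1}$ is an isometry minus a map that stretches every vector by a factor in $[\frac32,2]$. So its $m$ singular values lie in $[\frac12,3]$. The radial part has spectrum in $[4,13]$ for the same reason.

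Each term of the two sums is $w_j$ times a fixed smooth function of $r_j,r_{j-1},\beta_j$, and the load carries a factor $\rho^2$. This gives (a). Only the load changes along $\xi$, which gives (b).

For (c), fix $j\ge1$ and move each $\alpha_i$ with $i<j$ at rate $2^{i-j}$. Only $\beta_j$ and the load change, so the derivative of $U$ is $-w_je^{r_j+2r_{j-1}}\sin\beta_j+O(\rho^2w_j)$. By hypothesis its size is at most $\rho^2\sum_{i<j}w_i2^{i-j}\le8\rho^2w_j$. Thus $\beta_j=O(\rho^2)$. Also,
\[
\mathrm{Re}(\nabla U)_j=4r_j+(r_j-2r_{j-1})+\frac{2w_{j+1}}{w_j}(2r_j-r_{j+1})+O(\rho^2),
\]
where the second term is absent for $j=0$ and the third for $j=m$. At an index maximizing $|r_j|$, this gives $3|r_j|=O(\rho^2)$.
\end{proof}

We can now define the MDP. It has three kinds of labels.
\begin{itemize}
\item Gear $j$ has labels $(j,1)$ and $(j,2)$, each with its own logit and with weight $\nu=w_j$. We define $z_j$ by $t_{j,1}+\ii t_{j,2}=\rho(z_j-1)$, and write $\ell_j=\ell_{j,1}+\ii\ell_{j,2}$.
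\item The pacemaker has a label $\star$, with its own logit $u$ and weight $w_m$.
\item The motor has four labels, indexed by $c\in\{1,2\}$ and a sign. Their logits are $\ell_{m,c}\pm\rho u$ and their weights are $\rho w_m(1\pm\frac12t_\star b_c)$, where $b_1+\ii b_2=\ii\rho z_m$. Explicitly, $b_1=-t_{m,2}$ and $b_2=t_{m,1}+\rho$.
\end{itemize}
There are $2m+3$ parameters. We apply Lemma~\ref{realize} with
\[
F\doteq-U-\rho^{-3}w_mt_\star^2,\qquad\kappa=\rho^2/10 .
\]
Here $F$ has degree four and vanishes at $t=0$. The constant parts of the weights sum to less than one, since $\sum_jw_j<0.4$. For small $\rho$, condition \eqref{coef} holds with $B$ depending only on $\rho$. The MDP does not depend on $\delta$.

Now take any radius with $2^{-m}\le\delta\le2c_0\rho^6w_m$, and set
\[
\lambda^2=\frac{\delta}{2c_0w_m},\qquad \tau=2\rho\lambda^2,\qquad N=\tau\sqrt{w_m},\qquad W(y)=\tau w_m\alpha_m-U(y).
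\]
Then $\lambda\le\rho^3$ and $\tau w_m\ge\rho2^{-m}$. We will show that the gears perform gradient ascent on $W$, which grows without bound as they turn. Meanwhile the pacemaker oscillates with amplitude near
\[
\hat\lambda\doteq\frac{\lambda}{\sqrt{1+2\rho^3\Sigma}}+\frac{\omega\lambda^3}{2},
\qquad\text{where }\ \Sigma=\sech^2\ell_{m,1}+\sech^2\ell_{m,2},\quad\omega=1-\tfrac23\iota .
\]
Call a policy, together with a choice of the logarithms $y$, \emph{engaged} if
\[
y\in\calT(\rho),\qquad\|(\nabla W)^\perp\|\le N,\qquad\big||u|-\hat\lambda\big|\le\rho\lambda,
\]
where $\perp$ denotes projection onto $\xi^\perp$. By Lemma~\ref{gears}(b), $\langle\nabla W,\xi\rangle=\tau w_m(1+O(\rho))$. An engaged policy therefore satisfies
\begin{equation}\label{engaged}
N/2\le\|\nabla W\|\le3N,\qquad\|\nabla U\|\le4N,\qquad y\in\calT(O(\rho^2)).
\end{equation}
The last claim follows from Lemma~\ref{gears}(c), because $|(\nabla U)_j|\le4\tau\le\rho^2$.

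\begin{lemma}\label{step}
Every TRPO or natural TRPO update of an engaged policy is engaged. It changes each $y_j$ by $O(\rho\tau)$ and increases $W$ by at least $\rho N^2/5$.
\end{lemma}

\begin{proof}
The right side of \eqref{budget} is $2w_m\lambda^2$, and every parameter has a label of weight at least $w_m$. So every logit changes by $O(\lambda)$. All logits are $O(\rho)$ before and after the update, and $|u|=\lambda(1+O(\rho))$.

First, we expand \eqref{kkt}. Fix $c$, and write the value of $\nu_o\,\partial_\Delta k$ at the two corresponding motor labels as $\rho w_mX_\pm(\Delta\ell_{m,c}\pm\rho\Delta u)$. Then $X_\pm$ is $1\pm\frac12t_\star b_c$ times an average of $\sech^2$. The arguments of the two averages differ by $O(\rho\lambda)$, and the derivative of $\sech^2$ is $O(\rho)$ there. Hence
\[
X_++X_-=2+O(\rho),\qquad X_+-X_-=ub_c+O(\rho^2\lambda).
\]
This pair adds $\rho w_m[(X_++X_-)\Delta\ell_{m,c}+\rho(X_+-X_-)\Delta u]$ to the equation for $\ell_{m,c}$. It adds $O(\rho^3\lambda w_m)$ to the equation for $u$. The two derivatives of $F$ at gear $j$ are the real and imaginary parts of $-w_j(\nabla U)_j/(\rho\bar z_j)$. So \eqref{kkt} becomes
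\begin{align}
\Delta u&=-2\eta\rho^{-3}u\,(1+O(\rho))+O(\rho\lambda),\label{ueq}\\
\Delta\ell_j&=-\frac{\eta\,(\nabla U)_j}{\rho\,\bar z_j}+O\big(\eta|(\nabla U)_j|\big)
-\mathbf 1_{j=m}\big[\rho^3u\,\Delta u\;\ii z_m+O(\rho^4\lambda^2)\big].\label{leq}
\end{align}
Equation \eqref{ueq} gives $\eta=O(\rho^3)$. Then \eqref{leq} and \eqref{engaged} give $\sum_jw_j|\Delta\ell_j|^2=O(\rho^6\lambda^4w_m)$, and in particular $\Delta\ell_m=O(\rho^3\lambda^2)$.

Next, we find $|\Delta u|$ from \eqref{budget}. Write the cost of a motor pair as $\frac12\rho w_m\sum_\pm Y_\pm(\Delta\ell_{m,c}\pm\rho\Delta u)^2$. Terms of first order in $(u,\Delta u)$ have opposite signs in $Y_+$ and $Y_-$, so
\[
Y_++Y_-=2\sech^2\ell_{m,c}+O(\lambda^2),\qquad Y_+-Y_-=O(\lambda).
\]
The four motor labels thus cost $w_m[\rho^3\Sigma(\Delta u)^2+O(\rho^3\lambda^4)]$. Expanding $\sech^2x=1-x^2+O(x^4)$ in the cost of the pacemaker, we obtain
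\[
4\lambda^2=(\Delta u)^2(1+2\rho^3\Sigma-\chi)+O(\rho^3\lambda^4),
\qquad\chi=u^2+\iota\big(\tfrac23u\,\Delta u+\tfrac16(\Delta u)^2\big).
\]
Solving,
\begin{equation}\label{jump}
|\Delta u|=\frac{2\lambda}{\sqrt{1+2\rho^3\Sigma}}+\lambda\chi+O(\rho^3\lambda^3)=2\lambda(1+O(\rho^3)).
\end{equation}
Now \eqref{ueq} shows that $\Delta u$ and $u$ have opposite signs, that $\eta=\rho^3(1+O(\rho))$, and that $u\,\Delta u=-2\lambda^2(1+O(\rho))$.

Let $x=|u|-\hat\lambda$, so that $|u|=\lambda+x+O(\rho^3\lambda)$. Substituting gives $\chi=\omega\lambda^2+2\omega\lambda x+O(\rho^2\lambda^2)$. By \eqref{jump}, the new amplitude $|u'|=|\Delta u|-|u|$ satisfies
\[
|u'|-\hat\lambda=-(1-2\omega\lambda^2)\,x+O(\rho^2\lambda^3).
\]
The update changes $\hat\lambda$ by only $O(\rho^6\lambda^3)$, and $\omega\ge\frac13$. So the new value of $|x|$ is at most $\rho\lambda-\frac23\rho\lambda^3+O(\rho^2\lambda^3)\le\rho\lambda$.

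Finally, we turn to the gears. We have $\Delta y_j=\Delta\ell_j/(\rho z_j)+O(|\Delta\ell_j|)$ and $|z_j|=1+O(\rho)$. Inserting the values of $\eta$ and $u\,\Delta u$ in \eqref{leq} gives
\[
\|\Delta y-\rho\nabla W\|=O(\rho^2N).
\]
Each $y_j$ therefore moves by $O(\rho\tau)$, and by \eqref{engaged} the segment from $y$ to $y'$ lies in $\calT(\rho)$. Lemma~\ref{gears}(a) gives $\|\nabla W(y')-(I-\rho M)\nabla W(y)\|=O(\rho^2N)$. Hence
\[
\|(\nabla W(y'))^\perp\|\le(1-\rho/4)N+O(\rho^2N)\le N ,
\]
and the new policy is engaged. Also $W(y')-W(y)=\rho\|\nabla W\|^2+O(\rho^2N^2)\ge\rho N^2/5$.
\end{proof}

Since the policy stays engaged, the gears never stop, and we obtain the main theorem.

\begin{theorem}[TRPO collapses at all but exponentially small radii]\label{collapse}
Fix $\gamma\in[\frac12,1)$ and $\epsilon\in(0,\frac12)$. There are constants $c,C,\Jm>0$ such that, for every $m\ge1$, some MDP with two actions and at most $Cm$ states, and some log-linear class with $2m+3$ parameters, have the following properties. No policy has return above $\Jm$. For every radius
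\[
2^{-m}\le\delta\le c/m^2
\]
there is a nonempty open set of initial parameters from which every run of TRPO satisfies:
\begin{enumerate}
\item[(i)] $J(\pi_0)\ge(1-\epsilon)\Jm$;
\item[(ii)] every $\lceil C2^m/\delta\rceil$ consecutive iterates include one with return at most $\epsilon\Jm$ and one with return at least $(1-\epsilon)\Jm$.
\end{enumerate}
The same holds for natural TRPO.
\end{theorem}

\begin{proof}
Take the MDP above and $c=c_0\rho^6/8$. At $y=0$ and $u=\hat\lambda$ we have $\nabla U=0$, and all the conditions for being engaged hold strictly. Start in a small neighborhood of this point. By Lemma~\ref{step}, every iterate is engaged, so \eqref{engaged} and $\lambda\le\rho^3$ give
\[
F=-\tfrac19\rho^2(1-\cos\alpha_0)+O(\rho^3).
\]
Thus $F\ge-\kappa$ when $\alpha_0$ is within $\rho$ of an even multiple of $\pi$, and $F\le-2\kappa$ when it is within $\rho$ of an odd multiple. This proves (i).

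Over $K$ updates, $W$ increases by at least $K\rho\tau^2w_m/5$. In the tube, $|U|\le1$ and $|2^{-m}\alpha_m-\alpha_0|=|\sum_j2^{-j}\beta_j|\le\rho$. Using $\tau w_m\ge\rho2^{-m}$, we find that $\alpha_0$ increases by at least
\[
K\rho\tau2^{-m}/5-2/\rho-2\rho .
\]
Since $\tau\ge\rho\delta$, this exceeds $2\pi$ once $K$ is a large constant times $2^m/\delta$. Each update moves $\alpha_0$ by less than $\rho$, which proves (ii).
\end{proof}

\begin{remark}
For a given small $\delta$, we may take $m=\lceil\log_2(1/\delta)\rceil$. Then $O(\log(1/\delta))$ states and parameters produce a collapse within $O(\delta^{-2})$ iterations. The class contains a nearly optimal policy, and every label has mass $\Omega(m^{-2})$ at every iterate. Since $q$ does not depend on $\gamma$, for $\gamma$ near one the return sweeps almost the whole range $[0,H]$.
\end{remark}

\section{Safe Radii}

We now show that an exponentially small radius is enough, for neural networks as well as log-linear policies. For $\Lambda\ge2$, call a class $\pi_\theta(a|s)\propto\exp\ell_\theta(s,a)$, with $\theta\in[-1,1]^n$, \emph{$(n,\Lambda)$-analytic} if every logit extends holomorphically to the sup-norm $1/\Lambda$-neighborhood of the cube in $\mathbb C^n$, with modulus at most $\Lambda$. Networks with tanh or sigmoid units, bounded inputs and bounded weights have this form after rescaling, with $\Lambda$ determined by the architecture and the bounds.

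TRPO can lose return only where the gradient is small. The following version of Yomdin's theorem limits the values that the return can take at such points.

\begin{lemma}\label{sard}
Let $G$ be a real trigonometric polynomial of total degree at most $d\ge1$ on the torus $\mathbb T^n$, and let $\eta>0$. The set $\{G(\phi):\|\nabla G(\phi)\|_2\le\eta\}$ is covered by at most $(4d)^n$ intervals, of total length at most $2\pi n(4d)^n\eta$.
\end{lemma}

\begin{proof}
Let $E=\|\nabla G\|_2^2+\sum_i(a_i\cos\phi_i+a_i'\sin\phi_i)$. The derivative of $\nabla E$ with respect to $(a,a')$ is onto. By parametric transversality, we can choose $\|(a,a')\|_1\le\eta^2$ so that zero is a regular value of both $\phi\mapsto\nabla E$ and $(\phi,x)\mapsto\nabla E-x\nabla G$. The zero set $\Gamma\subset\mathbb T^n\times\mathbb R$ of the second map is then a smooth curve. The set $K=\{E\le2\eta^2\}$ contains all points with $\|\nabla G\|_2\le\eta$, and $\|\nabla G\|_2\le2\eta$ on $K$.

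We use B\'ezout's theorem: the number of nondegenerate solutions of a square polynomial system is at most the product of its degrees. Each component of $K$ contains a critical point of $E$. In the variables $\cos\phi_i,\sin\phi_i$, these points are nondegenerate solutions of $n$ equations of degree at most $2d$ and $n$ quadratic equations. So $G(K)$ is a union of at most $(4d)^n$ intervals.

Almost every $v\in G(K)$ is a regular value of $G$. For such $v$, a minimizer of $E$ on $\{G=v\}$ lies in $K$ and, with its Lagrange multiplier, on $\Gamma$. The measure of $G(K)$ is therefore at most
\[
\int_{\Gamma\cap(K\times\mathbb R)}|dG|\le2\eta\sum_i\int_\Gamma|d\phi_i|
=2\eta\sum_i\int_0^{2\pi}\#\big(\Gamma\cap\{\phi_i=v\}\big)\,dv .
\]
For almost every $v$, the last intersection is transversal. Its points are then nondegenerate solutions of $n$ equations of degree at most $2d$ and $n-1$ quadratic equations, so there are at most $(4d)^n/2$ of them.
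\end{proof}

\begin{theorem}[Drawdown of TRPO]\label{safe}
There is an absolute constant $C$ such that, on every MDP and every $(n,\Lambda)$-analytic class, every run of TRPO with radius $\delta\le1$ has drawdown at most
\[
\big(Cn\Lambda^2H\log(\Lambda H/\delta)\big)^{n+3}\sqrt\delta .
\]
\end{theorem}

\begin{proof}
Substitute $\theta_i=\cos\phi_i$, and let $\sigma=1/(32\Lambda^2H)$. Adding a complex vector $\zeta$ with $\|\zeta\|_\infty\le\sigma$ to a real $\phi$ moves $\theta$ by at most $2\|\zeta\|_\infty$. By the Schwarz lemma, it moves each logit by at most $b=4\Lambda^2\|\zeta\|_\infty\le1/(8H)$. So
\[
\sum_a|\pi_{\phi+\zeta}(a|s)|\le\frac{e^b}{2-e^b}\le1+\frac1{2H}.
\]
Summing the series for the return shows that $J$ is holomorphic and bounded by $3H$ on the strip $\|\mathrm{Im}\,\phi\|_\infty\le\sigma$.

The Fourier coefficients of $J$ thus satisfy $|\hat J(k)|\le3He^{-\sigma\|k\|_1}$. Let $G$ be the sum of the terms with $\|k\|_1\le d$. Both $|J-G|$ and $\|\nabla J-\nabla G\|_1$ are at most
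\[
3H\sum_{\|k\|_1>d}\|k\|_1e^{-\sigma\|k\|_1}\le(7/\sigma)^{n+2}e^{-\sigma d/3}.
\]
This is at most $\delta$ for some $d=O(n\sigma^{-1}\log(\Lambda H/\delta))$.

Suppose that an update from $\pi_\phi$ loses return. By Lemma~\ref{onestep}, the optimal value in \eqref{trpo} is below $H^2\delta$. By the same lemma, every feasible policy then has return at most $J(\phi)+2H^2\delta$. Real logit changes of size at most $b$ give a KL-divergence of at most $b^2/2$, by Hoeffding's lemma. So every real step with $\|\zeta\|_\infty\le\sigma\sqrt\delta$ is feasible. Cauchy's estimate bounds second derivatives by $6H/\sigma^2$ in directions of sup norm one. Stepping along the sign vector of the gradient gives
\[
\sigma\sqrt\delta\,\|\nabla J(\phi)\|_1\le2H^2\delta+3H\delta .
\]
Hence $\|\nabla G(\phi)\|_2\le\eta\doteq6H^2\sqrt\delta/\sigma$.

Now let $j<k$ and $J(\pi_k)<v<J(\pi_j)$. Some update has $J(\pi_i)\ge v>J(\pi_{i+1})$, and it loses at most $H^2\delta$. So $v$ lies within $2H^2\delta$ of one of the intervals of Lemma~\ref{sard}. This holds for every such $v$, and therefore
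\[
J(\pi_j)-J(\pi_k)\le(4d)^n(2\pi n\eta+4H^2\delta).
\]
Substituting $d$, $\eta$ and $\sigma$ finishes the proof.
\end{proof}

The bound depends on neither the number of iterations nor the numbers of states and actions. To compare it with Theorem~\ref{collapse}, fix a tolerance. Call a radius \emph{safe} if, at that radius and all smaller ones, the drawdown is within the tolerance on every MDP and every $(n,\Lambda)$-analytic class. Let $\delta^*(n)$ be the supremum of the safe radii.

\begin{corollary}[The safe radius]\label{radius}
Fix $\gamma\in[\frac12,1)$, $\Lambda\ge2$, and a sufficiently small positive tolerance. For all large $n$,
\[
n^{-O(n)}\le\delta^*(n)\le4\cdot2^{-n/2}.
\]
\end{corollary}

\begin{proof}
Use $\log x\le rx^{1/r}$ with $r=4(n+3)$ in Theorem~\ref{safe}. The drawdown is then at most $(n\Lambda H)^{O(n)}\delta^{1/4}$, which gives the lower bound. For the upper bound, use Theorem~\ref{collapse} with $\epsilon=\frac14$, $m=\lfloor(n-3)/2\rfloor$ and $\delta=2^{-m}$, adding an unused parameter if necessary. The run stays inside the cube $[-1,1]^n$, on which the class is $(n,2)$-analytic. Its drawdown is at least $\Jm/2$, which does not depend on $n$.
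\end{proof}

\subsection{Decreasing the Radius}

One might hope to avoid the dependence on $n$ by using a radius $\delta_k\to0$ for the $k$th update. Lemma~\ref{onestep} bounds the drawdown by $H^2\sum_k\delta_k$, so this works when the sum is small. A bound on the sum is also necessary.

\begin{theorem}\label{schedule}
Fix $\gamma\in[\frac12,1)$ and $\epsilon\in(0,\frac12)$. There are $c,\Jm>0$ such that the following holds for every schedule $c\ge\delta_1\ge\delta_2\ge\cdots>0$ with $\sum_k\delta_k\ge1$. On some MDP with optimal return at most $\Jm$, and some log-linear class with one-hot features, TRPO started from the uniform policy satisfies
\[
J(\pi_0)>J(\pi_1)>\dots>J(\pi_K),\qquad J(\pi_0)\ge(1-\epsilon)\Jm,\qquad J(\pi_K)\le\epsilon\Jm,
\]
for some $K$ with $\sum_{k\le K}\delta_k\le1$.
\end{theorem}

\begin{proof}
Let $t^*=\tanh1$. Let $a$ be the cubic with $a(0)=0$, $a(t^*)=1$ and $a'(0)=a'(t^*)=0$, and let $b(t)=t(1-t/t^*)^2$. Use labels $1,\dots,K$, each with its own logit and with constant weights $\nu_1\ge\dots\ge\nu_K$, and put
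\[
F=\sum_{k=1}^K\nu_k\big[a(t_{k-1})\,b(t_k)-a(t_k)\big],\qquad t_0\doteq t^* .
\]
Condition \eqref{coef} holds with an absolute constant $B$. Take $\kappa=\frac14$, which fixes $c_0$. Set $c=\frac12c_0\log\cosh1$ and $\nu_k=\delta_k/(2c)\le\frac12$. Let $K$ be the first index with $\sum_{k\le K}\nu_k\ge\frac12$. This sum is at most one, so Lemma~\ref{realize} applies and $\sum_{k\le K}\delta_k\le1$.

Suppose that the first $k-1$ logits are $1$ and the others are $0$. Every $a'(t_j)$ vanishes, so $\partial F/\partial t_j=\nu_ja(t_{j-1})b'(t_j)$. This is positive for $j=k$ and zero otherwise. TRPO therefore spends its whole budget raising logit $k$. By \eqref{budget}, that logit becomes exactly $1$, and $F$ falls by $\nu_k$. After $K$ updates, $F$ has fallen from $0$ to at most $-\frac12$.
\end{proof}

\section{Implications for Average Divergence Bounds}

Our results separate the two departures that TRPO makes from the original policy improvement bounds. As a penalty, the average divergence is safe in any number of dimensions. By Lemma~\ref{onestep}, every update with $L_\pi(\pi')\ge H^2\bar D(\pi,\pi')$ is monotonic, and this test can be added to a line search. The danger of a fixed constraint is that it forces a full step when there is almost nothing to gain.

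Under a constraint, averaging does additional harm. Theorem~\ref{schedule} loses almost all return within $1/\delta$ updates of constant radius, which is the fastest order allowed by Lemma~\ref{onestep}. Under a maximum constraint, the losses of successive updates cancel to this order. The proof uses the fact that the previous policy is almost feasible, as in the energy argument of \citet{GO80}.

\begin{theorem}\label{maxkl}
Let $\Pi$ be a compact convex class in which all action probabilities are at least $p_0>0$. Replace the constraint in \eqref{trpo} by $\max_sD_{KL}(\pi_k\|\pi')[s]\le\delta$, where $\delta\le1$. Then
\[
J(\pi_0)-J(\pi_K)=O\big(\sqrt\delta+K\delta^{3/2}\big),
\]
with a constant depending only on $\gamma$ and $p_0$.
\end{theorem}

\begin{proof}
Let $a_k=L_{\pi_k}(\pi_{k+1})\ge0$, $b_{k+1}=L_{\pi_{k+1}}(\pi_k)$ and $\pi^x=(1-x)\pi_k+x\pi_{k+1}$. By Pinsker's inequality, the two policies are within $\sqrt{2\delta}$ in $\ell_1$ at each state. We have $J(\pi^x)=\mu^\top(I-\gamma P_{\pi^x})^{-1}r_{\pi^x}$, where the transition matrix and mean rewards are affine in $x$. Differentiating shows that the first and third derivatives are $O(\sqrt\delta)$ and $O(\delta^{3/2})$. The trapezoid rule gives
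\[
J(\pi_{k+1})-J(\pi_k)=\tfrac12(a_k-b_{k+1})+O(\delta^{3/2}).
\]

At each state, $D_{KL}(\pi_k\|\pi_{k+1})=\int_0^1x\sum_a(\pi_{k+1}-\pi_k)^2/\pi^x\,dx$. The reverse divergence has weight $1-x$ in place of $x$, so it is at most $h\delta$, where $h=1+\sqrt{2\delta}/p_0$. By convexity, $\pi_{k+1}+(\pi_k-\pi_{k+1})/h$ is feasible for the next update. Thus $b_{k+1}\le ha_{k+1}$. Summing,
\[
J(\pi_K)-J(\pi_0)\ge-\frac{a_K}{2}-\frac{h-1}{2}\sum_{k=1}^Ka_k-O(K\delta^{3/2}).
\]
Finally, $a_K=O(\sqrt\delta)$, and Lemma~\ref{onestep} gives $\sum_{k=1}^Ka_k\le H+KH^2\delta$.
\end{proof}

Restricting the logits in Theorem~\ref{schedule} to $[-1,1]$ leaves that run unchanged and gives a convex class with $p_0>0.1$. So on one MDP and one class, $1/\delta$ updates suffice to lose almost everything under the average constraint, and lose only $O(\sqrt\delta)$ under the maximum constraint.

\section{Discussion}

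We have determined the radius at which TRPO becomes nearly monotonic over an entire run, up to a logarithmic factor in the exponent. Small one-step losses can accumulate into almost total loss, even with exact advantages and log-linear policies. A fixed radius prevents this in the worst case only when it is exponentially small in the number of parameters. A penalty on the average divergence prevents it at no cost in dimension.

These are worst-case statements. The constants in our construction are very large, the initial policy in Theorem~\ref{collapse} depends on $\delta$, and we do not claim that this mechanism explains the collapses seen on benchmarks. We leave open the factor $\log n$ in the exponent of Corollary~\ref{radius}, and whether maximum constraints or clipped objectives can also collapse over longer runs.

\end{document}
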